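# WHAT PROJECTED HAMILTONIAN FLOWS PAY TO REACH THEIR TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected Hamiltonian velocities $P_HJ\nabla h$ conserve energy, but their Flow Matching optimum can be zero along a path that moves probability. We ask what such a flow must pay to reach the target anyway. On every compact connected regular shell with at least two degrees of freedom, the price is an exact multiple of the regression floor $\mathcal L^\star$. Suppose the model density stays between $a$ and $b$ times the prescribed density. Following the teacher weakly and ending exactly at the target then costs excess risk $\mathcal L^\star/((1-a)(b-1))$, and $ab$ times as much additional kinetic energy. Without density bounds, the least kinetic energy between smooth positive laws is $W_2^2$, and exact samplers exist at arbitrarily small excess risk. Between phase-invariant laws, allowing density contrast $K$ on each orbit gives the distance $\frac{K+1}{K-1}W_2$. For linear paths between such laws, we determine the least excess risk of an exact sampler under a density-ratio bound $C$. It is asymptotic to $W_1^2/(C-1)$ as $C\downarrow1$ and to $W_2^2/C$ as $C\to\infty$.

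## 1 INTRODUCTION

The backbone $v=P_HJ\nabla h$ projects a learned Hamiltonian field onto a level set of a prescribed energy $H$. Anonymous (2026) shows that, on phase-symmetric shells, its population Flow Matching (FM) optimum can vanish while the prescribed density changes. That paper also bounds the endpoint error of approximate fits from below under a density-ratio assumption. It leaves endpoint controllability aside. We ask a quantitative question: how much regression risk, kinetic energy, and density distortion does the backbone need to arrive exactly at the target?

**The two-oscillator task.** On $S^3$, put $z=q_1^2+p_1^2$ and $\rho_t=1+t(z-1/2)$. The FM optimum for the gradient teacher is zero, and its endpoint has total-variation error $1/8$. Proposition 4 of Anonymous (2026) implies that an exact sampler with density at most $C\rho_t$, if one exists, has excess risk at least $1/(144C)$. We show that exact samplers exist for every $C>1$, and that the infimum $\Delta^\star(C)$ of their excess risks satisfies

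$$0.00963<(\pi/32)^2\le (C-1)\,\Delta^\star(C)<0.01061. \tag{1}$$

The constant $(\pi/32)^2$ is the limit as $C\downarrow1$.

**Two-phase shear.** Hamiltonian fields can shear. Consider thin alternating layers with densities $1\pm\lambda$, sliding along each other at velocities $\pm u/\lambda$. Their mean velocity is zero, their mean mass flux is $u$, and their kinetic energy is $|u|^2/\lambda^2$. The backbone restricts only the mean velocity, so these layers carry flux that regression omits. We prove that suitable layers are optimal. We also prove that a smooth backbone flow can create and erase them exactly, at negligible cost.

**Relation to existing transport results.** The closest variational result is that of Liu et al. (2019). They use microdroplets to show that the least action of incompressible flows between Euclidean shapes of equal volume is $W_2^2$. Emerick et al. (2026) develop a formal theory of incompressible transport for general densities. Our flows have a scalar Hamiltonian generator, remain smooth and positive, and come with the exact cost at every finite density contrast. Agrachev and Caponigro (2009) and Khesin and Lee (2009) prove exact controllability for velocity classes closed under multiplication by functions. The backbone lacks this closure, and those theorems do not determine the costs studied here.

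Several ingredients are borrowed. Two-phase relaxations appear in Brenier and Puel (2002) and Székelyhidi (2012). Localized plane waves and flux defects come from convex integration (De Lellis and Székelyhidi, 2009; Modena and Székelyhidi, 2018). The latter paper also uses concentration to make a density perturbation small while retaining its flux. To remove the defect exactly, we adapt Coron's return method (Coron, 2007) and Gromov's inversion of underdetermined operators by differential operators (Gromov, 1986). Our reduced risk problem is a weighted transport problem with nonlinear mobility (Dolbeault et al., 2009; Lisini and Marigonda, 2010).

**Consequences for learning.** The regression floor measures a transport cost, even on shells with no symmetry. A zero optimum does not prevent near-minimizers from sampling the target exactly. Conversely, every smooth positive path has a uniformly small perturbation, with the same endpoints, that admits a teacher inside the backbone.

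## 2 AN EXACT TRANSPORT COST ON COMPACT ENERGY SHELLS

### 2.1 THE REGRESSION FLOOR AS A COST

Let $M\subset\mathbb R^{2n}$, $n\ge2$, be a compact connected regular level of a smooth function $H$. Let $\mu$ be normalized area, $P_H$ the orthogonal projection onto $TM$, and $J$ the canonical symplectic matrix. A *backbone field* is $v_t=P_HJ\nabla h_t$, with $h$ smooth in time and in a neighbourhood of $M$. Gradients of $H$ and $h$ are ambient. Other gradients, divergences, and Wasserstein distances are intrinsic. Write $\iint$ for integration against $d\mu\,dt$ on $[0,1]\times M$, and $\|\cdot\|_2$ for the corresponding norm.

A *transport* is a smooth pair $(\varrho,U)$ of positive probability densities and tangent fields with $\partial_t\varrho+\operatorname{div}(\varrho U)=0$. It is a *backbone transport* if $U$ is a backbone field. Its kinetic energy is $\mathcal E(\varrho,U)=\iint\varrho|U|^2$. For smooth positive endpoints, the infimum of $\mathcal E$ over all transports is $W_2^2$ (Benamou and Brenier, 2000; Otto and Westdickenberg, 2005).

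Fix a transport $(\rho,u)$, the prescribed path and its teacher. Let $v^\star$ be the $L^2(\rho\,d\mu\,dt)$ projection of $u$ onto the closure of the backbone fields. The FM loss, its floor, and the excess risk of a backbone field are

$$\mathcal L(v)=\iint\rho|v-u|^2,\qquad \mathcal L^\star=\mathcal L(v^\star),\qquad \Delta(v)=\mathcal L(v)-\mathcal L^\star=\iint\rho|v-v^\star|^2 .$$

A sequence of backbone transports $(\widehat\rho_k,v_k)$ *imitates $(\rho,u)$ within $[a,b]$* if:

- $\widehat\rho_k=\rho$ at $t=0$ and $t=1$;
- $a\rho\le\widehat\rho_k\le b\rho$ everywhere;
- $\widehat\rho_k\to\rho$ and $\widehat\rho_kv_k\to\rho u$ as distributions.

**Theorem 1** (Exact price of imitation)**.** *Let $0<a<1<b$. Every sequence that imitates $(\rho,u)$ within $[a,b]$ satisfies*

$$\liminf_k\Delta(v_k)\ge\frac{\mathcal L^\star}{(1-a)(b-1)},\qquad \liminf_k\mathcal E(\widehat\rho_k,v_k)\ge\mathcal E(\rho,u)+\frac{ab\,\mathcal L^\star}{(1-a)(b-1)}. \tag{2}$$

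*There is an imitating sequence along which both quantities converge to these bounds.*

The residual $u-v^\star$ is orthogonal to the backbone. Flux in that direction must therefore come from a correlation between density and velocity, and Cauchy–Schwarz bounds this correlation. Attainment follows from the next proposition. Appendix B contains both arguments.

### 2.2 TWO-PHASE REALIZATION

**Proposition 2** (Two-phase realization)**.** *Let $(\varrho,U)$ be a transport and $\bar v$ a backbone field. Let $0\le a<1<b$ be smooth functions on $[0,1]\times M$, and put*

$$s=(1-a)(b-1),\qquad w=(U-\bar v)/s .$$

*There are backbone transports $(r_k\varrho,v_k)$ with $r_k=1$ at $t=0,1$ and $a<r_k<b$ everywhere, such that*

$$\sup_tW_1(r_{k,t}\varrho_t,\varrho_t)\to0,\qquad \iint(r_k-a)(b-r_k)\to0,\qquad \|v_k-\bar v-(r_k-1)w\|_2\to0. \tag{3}$$

The ratio thus concentrates on the two values $a$ and $b$, and each phase has its own velocity. Layers with cutoffs satisfy the continuity equation up to a small flux defect. To absorb it, we add a second, much finer ripple to the density. At the rippled density, the backbone attains every smooth mean-zero density response, with an explicit bound. The proof is in Appendix A.

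### 2.3 EXACT ENDPOINTS AT VANISHING EXCESS COST

**Corollary 3** (Removing the density bounds)**.**

*(i) Any two smooth positive probability densities on $M$ are joined by a backbone transport. The infimum of the kinetic energies of these transports is $W_2^2$.*

*(ii) For every $(\rho,u)$, there are backbone transports with the endpoints of $\rho$ such that*

$$\Delta(v_k)\to0,\qquad \sup_t\|\widehat\rho_{k,t}-\rho_t\|_{L^p(\mu)}\to0\quad\text{for every }1\le p<2 .$$

*The same conclusion for $p=2$ is impossible unless $\partial_t\rho+\operatorname{div}(\rho v^\star)=0$ weakly.*

In the two-oscillator task, the velocities in (ii) converge to zero in $L^2$. Their flows still track the whole path in total variation, and each ends exactly at the target.

## 3 WHAT DOES BREAKING PHASE SYMMETRY COST?

Now assume $H=F(I_1,\dots,I_n)$, where $I_i=(q_i^2+p_i^2)/2$. Call a function *invariant* if it is unchanged by independent rotations of the oscillator planes. Fix smooth positive invariant probability densities $\rho_0\ne\rho_1$, and abbreviate $W_j=W_j(\rho_0,\rho_1)$.

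### 3.1 KINETIC ENERGY UNDER BOUNDED ORBIT CONTRAST

A transport has *orbit contrast at most $K$* if, at every time and on every phase orbit, its largest density is at most $K$ times its smallest. No intermediate path is prescribed here.

**Theorem 4** (Distance at finite contrast)**.** *For every $K>1$, the infimum of $\mathcal E$ over backbone transports from $\rho_0$ to $\rho_1$ with orbit contrast at most $K$ is*

$$\left(\frac{K+1}{K-1}\right)^2W_2^2 .$$

The obstruction of Anonymous (2026) is the pole at $K=1$. Every smooth positive transport has finite contrast, so the infimum in Corollary 3(i) is never attained between distinct invariant densities.

### 3.2 EXCESS RISK UNDER A DENSITY-RATIO BOUND

Let $\rho_t=(1-t)\rho_0+t\rho_1$, and let $u_t$ be the gradient field that generates this path. Then $v^\star=0$ and $\mathcal L^\star=\mathcal E(\rho,u)$ (subsection C.1). For $C>1$, let $\Delta^\star(C)$ be the infimum of $\Delta(v)$ over backbone transports from $\rho_0$ to $\rho_1$ with $\widehat\rho\le C\rho$. These transports need not imitate the teacher.

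**Theorem 5** (Least risk of an exact sampler)**.** *For every $C>1$,*

$$\Delta^\star(C)=\inf\iint\frac{\rho\,\varrho\,|U|^2}{C\rho-\varrho}, \tag{4}$$

*where the infimum runs over all transports $(\varrho,U)$ from $\rho_0$ to $\rho_1$ with $\varrho<C\rho$. Moreover,*

$$\max\left\{\frac{W_1^2}{C-1},\frac{W_2^2}{C}\right\}\le\Delta^\star(C)\le\frac{\mathcal L^\star}{C-1}, \tag{5}$$

$$\lim_{C\downarrow1}(C-1)\Delta^\star(C)=W_1^2,\qquad \lim_{C\to\infty}C\Delta^\star(C)=W_2^2. \tag{6}$$

Problem (4) is convex in $(\varrho,\varrho U)$ and contains no Hamiltonian constraint. Both theorems are proved in Appendix C.

**Two oscillators: explicit constants.** On the unit $S^3$, the variable $z$ is uniform, $|\nabla z|=2\sqrt{z(1-z)}$, and the teacher's flux is $\nabla z/8$. The 1-Lipschitz function $\arcsin\sqrt z$ has unit gradient parallel to this flux almost everywhere. Hence

$$W_1=\frac14\int_0^1\sqrt{z(1-z)}\,dz=\frac{\pi}{32}.$$

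The teacher energy is $\mathcal L^\star=0.0106027\ldots$ (Anonymous, 2026), so (5) gives (1). For example, with $C=102$ there is a smooth backbone field with normalized loss $\mathcal L/\mathcal L^\star<1.01$ and zero endpoint error.

## 4 DISCUSSION AND CONCLUSION

A projected Hamiltonian flow can supply the flux that regression omits by correlating its velocity with fine density structure. Theorem 1 gives the exact cost of doing so, and Theorems 4 and 5 optimize over the intermediate path as well.

These results concern smooth function classes and exact flows. The constructed fields oscillate rapidly, and we do not claim that finite networks or gradient training find them. The least cost under an additional bound on the derivatives of $h$ remains open.

## APPENDIX GUIDE

Appendix A proves Proposition 2. Appendix B proves Theorem 1 and Corollary 3. Appendix C proves Theorems 4 and 5. For tangent fields, $X\sim X'$ means $\operatorname{div}X=\operatorname{div}X'$.

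## A THE BACKBONE, DENSITY RIPPLES, AND TWO-PHASE LAYERS

### A.1 THREE IDENTITIES

Let $\nu=\nabla H/|\nabla H|$, $\xi=J\nu$, and $\phi=P_HJ|_{TM}$. The field $\xi$ is tangent and has unit length. The skew map $\phi$ annihilates $\xi$ and restricts to an isometry of $\xi^\perp\subset TM$. The restriction of $h$ to $M$ and its normal derivative can be prescribed independently. Thus the backbone fields are exactly

$$v=\phi\nabla f+g\xi,\qquad f,g\in C^\infty([0,1]\times M). \tag{7}$$

Since $\phi$ is skew, the operator $\psi\mapsto\operatorname{div}(\varrho\,\phi\nabla\psi)$ has no second-order part. It is therefore a vector field $Y_\varrho$, and

$$Y_\varrho=-\phi\nabla\varrho+\varrho Y_1,\qquad \varrho\,\phi\nabla f\sim fY_\varrho. \tag{8}$$

The second relation follows from $\int\varrho\,\phi\nabla f\cdot\nabla\psi=-\int\nabla f\cdot\varrho\,\phi\nabla\psi=\int fY_\varrho\psi$.

Finally, for a function $g$ and fields $X,X'$ on any Riemannian manifold,

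$$g[X,X']+\operatorname{div}(gX)X'-\operatorname{div}(gX')X\sim0. \tag{9}$$

To check this, apply the left side to a test function and integrate the last two terms by parts.

### A.2 A RIPPLED DENSITY ADMITS EVERY RESPONSE

Cover $M$ by finitely many charts $(y_0,\dots,y_{2n-2})$ in which $\xi=\partial_{y_0}$. Choose a nonnegative cutoff in each chart so that their positivity sets cover $M$. For each chart and each $i\ge1$, pair its cutoff with a phase $y_i+\omega y_0$. Enumerate these pairs as $(\chi_j,\theta_j)$, $1\le j\le\ell$, each with its own constant $\omega_j=\xi\theta_j$. Put $E_j=\chi_j\phi\nabla\theta_j$.

The gradients $\nabla y_i$, $i\ge1$, form a basis of $\xi^\perp$. Hence $\xi,E_1,\dots,E_\ell$ span every tangent space when all $\omega_j=0$. By compactness they still span for small, distinct, positive $\omega_j$, which we now fix. Scale the cutoffs so that $\sum_j\chi_j\le1/2$. Constants $C_M$ depend only on $M$ and these choices.

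Write $F_N=\mathcal O(N^{-j})$ if $\sup|\nabla^kF_N|=O(N^{k-j})$ for every $k\ge0$. The operator $N^{-1}\nabla$ preserves these classes. Define

$$G_N=\sum_j\frac{\chi_j\cos(N\theta_j)}{N\omega_j},\qquad \sigma_N=\operatorname{div}(G_N\xi)=-\sum_j\chi_j\sin(N\theta_j)+\mathcal O(N^{-1}).$$

Then $\int\sigma_N\,d\mu=0$, and $|\sigma_N|\le1$ for large $N$.

**Lemma 6** (Differential right inverse)**.** *Let $\varrho$ be smooth on $[0,1]\times M$ and $0<2\delta\le\min\varrho$. For $N\ge N_0(\varrho,\delta)$, there is a linear spatial differential operator $R_N$, with coefficients smooth in $(t,x)$, that maps tangent fields to backbone fields and satisfies*

$$(\varrho+\delta\sigma_N)R_Ne\sim e,\qquad |R_Ne|\le\frac{C_M}{\delta}\sum_{k=0}^{2\ell}N^{-k}|\nabla^ke| .$$

*Proof.* Put $\varrho_N=\varrho+\delta\sigma_N\ge\delta$. By (8),

$$X:=\frac{Y_{\varrho_N}}{\delta N}=\sum_j\cos(N\theta_j)E_j+\mathcal O(N^{-1}).$$

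The data $\varrho,\delta$ enter only the remainder, and the argument uses finitely many derivatives. For $N\ge N_0(\varrho,\delta)$, the constants in the $\mathcal O(1)$ bounds used below can therefore be taken independent of $\varrho$ and $\delta$.

Let $A=N^{-1}[\xi,\,\cdot\,]$. Then

$$A(e^{\pm iN\theta_j}E_j)=\pm i\omega_je^{\pm iN\theta_j}E_j+\mathcal O(N^{-1}).$$

Choose a complex polynomial $P_j$ of degree less than $2\ell$ that equals $2$ at $i\omega_j$ and vanishes at the other points $\pm i\omega_k$. It follows that

$$Z_j:=\operatorname{Re}\big(e^{-iN\theta_j}P_j(A)X\big)=E_j+\mathcal O(N^{-1}).$$

Here $\theta_j$ is extended smoothly to $M$ from a neighbourhood of $\operatorname{supp}\chi_j$. With $Z_0=\xi$, the tensor $S=\sum_{j=0}^\ell Z_j\otimes Z_j$ is uniformly positive definite, and $S^{-1}=\mathcal O(1)$. Expanding $e=\sum_j(Z_j\cdot S^{-1}e)Z_j$ gives the exact identity

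$$e=g_0\xi+\sum_{k<2\ell}f_kA^kX,$$

where $g_0$ and $f_k$ are pointwise linear in $e$ with $\mathcal O(1)$ coefficients.

For any function $f$ and $k\ge1$, equation (9) gives

$$fA^kX\sim-N^{-1}\operatorname{div}(f\xi)\,A^{k-1}X+N^{-1}\operatorname{div}(fA^{k-1}X)\,\xi .$$

Iterating yields $e\sim fX+g\xi$. Both $f$ and $g$ are obtained from $e$ by operators of order less than $2\ell$ in $N^{-1}\nabla$, with $\mathcal O(1)$ coefficients. Set

$$R_Ne=\frac{\phi\nabla f}{\delta N}+\frac{g}{\varrho_N}\,\xi .$$

This is a backbone field by (7), and $\varrho_NR_Ne\sim fX+g\xi$ by (8). The estimate follows from the form of $f,g$ and from $\varrho_N\ge\delta$. ∎

### A.3 EXACT REMOVAL OF A FLUX DEFECT

A *subsolution* is a smooth triple $(\varrho,v,e)$ consisting of positive probability densities, a backbone field, and a tangent field, with

$$\partial_t\varrho+\operatorname{div}(\varrho v+e)=0 .$$

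**Lemma 7** (Closing a subsolution)**.** *Let $(\varrho,v,e)$ be a subsolution, $0<2\delta\le\min\varrho$, and $\epsilon>0$. There is a backbone transport $(\widehat\rho,\widehat v)$ with the endpoints of $\varrho$ such that*

$$|\widehat\rho-\varrho|\le2\delta,\qquad \|\widehat v-v\|_2\le C_M\left(\frac{\|e\|_2}{\delta}+\frac{\delta\|v\|_2}{\min\varrho}\right)+\epsilon .$$

*Proof.* Let $\tau:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. The triple $(\varrho_\tau,\tau'v_\tau,\tau'e_\tau)$ is a subsolution with the same endpoints. As $\|\tau'-1\|_{L^2}\to0$, its density converges uniformly to $\varrho$ and its fields converge in $L^2$ to $v,e$. We may therefore assume that $v$ and $e$ vanish near $t=0,1$, provided we prove $|\widehat\rho-\varrho|\le\delta$.

Choose $\zeta\in C_c^\infty((0,1);[0,1])$ equal to one on the time supports of $v$ and $e$. Define

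$$\widehat\rho=\varrho+\delta\zeta\sigma_N,\qquad \widehat v=v+R_N\big(e+\delta G_N[\xi,v]\big)-\frac{\delta}{\widehat\rho}\big(\operatorname{div}(G_Nv)+\zeta'G_N\big)\xi .$$

The field $\widehat v$ has the form (7). At any time when the argument of $R_N$ is nonzero, $\widehat\rho=\varrho+\delta\sigma_N$. Lemma 6 therefore gives

$$\widehat\rho\,\widehat v\sim\varrho v+e-\delta\zeta'G_N\xi+\delta\big\{G_N[\xi,v]+\sigma_Nv-\operatorname{div}(G_Nv)\xi\big\}.$$

The field in braces is divergence-free by (9). Hence

$$\operatorname{div}(\widehat\rho\,\widehat v)=-\partial_t\varrho-\delta\zeta'\sigma_N=-\partial_t\widehat\rho .$$

As $N\to\infty$, the $R_N$ term is bounded pointwise by $C_M|e|/\delta+O(N^{-1})$. Also $|\operatorname{div}(G_Nv)|\le C_M|v|+O(N^{-1})$, $\zeta'G_N=O(N^{-1})$, and $\widehat\rho\ge\frac12\min\varrho$. Taking $N$ large proves the estimate. ∎

### A.4 PROOF OF THE TWO-PHASE REALIZATION

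Assume first that $a>0$. Put $c=\bar v+(a+b-1)w$. For every real $r$,

$$r\big(\bar v+(r-1)w\big)=U+(r-1)c-(r-a)(b-r)w. \tag{10}$$

Indeed, the two sides have the same $r^2$ coefficient and agree at $r=0,1$. Let $D=\partial_t+c$, viewed as a space–time vector field, and let $\operatorname{Div}$ denote space–time divergence. Fix a small $\epsilon>0$. Constants $C'$ below depend on the data of the proposition but not on $\epsilon$ or $N$.

**Local layers.** Fix a point $o\in(0,1)\times M$. Since $n\ge2$, we can write $w(o)=\alpha\phi\eta+\beta\xi$ with $\alpha,\beta\in\mathbb R$ and a unit tangent vector $\eta\perp\xi$. Choose a smooth function $\theta$ near $o$ with $\nabla\theta(o)=\eta$ and $D\theta(o)=0$. Put $\mathbf n=\nabla\theta/|\nabla\theta|^2$.

Choose a smooth 1-periodic function $\gamma$ of mean zero such that, with $a,b$ evaluated at $o$,

$$a<1+\gamma<b,\qquad \int_0^1(1+\gamma(y)-a)(b-1-\gamma(y))\,dy<\epsilon. \tag{11}$$

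To obtain it, mollify the mean-zero step function with values $a-1$ and $b-1$, and multiply by a constant slightly below one. Let $\Gamma$ be a periodic primitive of $\gamma$.

On every sufficiently small closed ball about $o$, we have $\nabla\theta\ne0$, conditions (11) hold at each point, and

$$|\alpha\phi\nabla\theta+\beta\xi-w|+|D\theta|\,|\mathbf n|<\epsilon. \tag{12}$$

Vitali's covering theorem gives finitely many disjoint balls of this kind in $(0,1)\times M$, covering all but measure $\epsilon/2$. Choose a cutoff $0\le\chi\le1$ supported inside each ball, so that the sets $\{\chi=1\}$ cover all but measure $\epsilon$.

On each ball put $g=N^{-1}\chi\varrho\,\Gamma(N\theta)$ and

$$\varrho'=\operatorname{div}(g\mathbf n),\qquad m'=\varrho'c-\operatorname{Div}(gD)\,\mathbf n+g[\mathbf n,D],$$

$$v'=\phi\nabla\big(N^{-1}\alpha\chi\Gamma(N\theta)\big)+\beta\chi\gamma(N\theta)\xi .$$

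The bracket $[\mathbf n,D]$ is spatial, so (9) in space–time gives $\partial_t\varrho'+\operatorname{div}m'=0$. The field $v'$ is a backbone field. Differentiation gives, uniformly as $N\to\infty$,

$$\begin{aligned}\varrho'&=\chi\varrho\,\gamma(N\theta)+O(N^{-1}),\\ v'&=\chi\gamma(N\theta)(\alpha\phi\nabla\theta+\beta\xi)+O(N^{-1}),\\ m'-\varrho'c&=-\chi\varrho\,\gamma(N\theta)(D\theta)\mathbf n+O(N^{-1}).\end{aligned}$$

**The defect.** Summing over the balls, define

$$r=1+\sum\varrho'/\varrho,\qquad v=\bar v+\sum v',\qquad m=\varrho U+\sum m',\qquad e=m-r\varrho v .$$

For large $N$, (11) gives $a<r<b$. Thus $(r\varrho,v,e)$ is a subsolution with the endpoints of $\varrho$. By (12),

$$|v-\bar v-(r-1)w|+|m-\varrho U-\varrho(r-1)c|\le C'\epsilon .$$

Since $\nabla\theta\neq0$, periodic averaging and (11) give $\iint(r-a)(b-r)\le C'\epsilon$ for large $N$. Equation (10) gives

$$|e-\varrho(r-a)(b-r)w|\le C'\epsilon,$$

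and hence $\|e\|_2^2\le C'\epsilon$. Finally, $r\varrho-\varrho=\operatorname{div}\sum g\mathbf n$ with $g=O(N^{-1})$. Testing against Lipschitz functions gives $\sup_tW_1(r_t\varrho_t,\varrho_t)\le\epsilon$ for large $N$. Fix such an $N$.

**Closing.** We have $r\varrho\ge\min(a\varrho)>0$ and $|v|\le C'$. Apply Lemma 7 with $\delta=\epsilon^{1/4}$. It changes the density uniformly, and the velocity in $L^2$, by at most $C'\epsilon^{1/4}$. Letting $\epsilon\to0$ gives backbone transports with exact endpoints that satisfy (3), where the middle limit also holds with an absolute value in the integrand. Their ratios satisfy $a-o(1)\le r_k\le b+o(1)$ uniformly.

For general $a\ge0$, apply this result to $a+\kappa$ and $b-\kappa$, with $\kappa>0$ small. Then $a<r_k<b$ for all large $k$. This change of bounds alters $w$ and $(r-a)(b-r)$ by $O(\kappa)$ uniformly. A diagonal sequence with $\kappa\downarrow0$ proves Proposition 2. ∎

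## B THE EXACT COST ON A GENERAL SHELL

### B.1 ATTAINMENT IN THEOREM 1

Consider a sequence from Proposition 2. By (3), $r_k\to1$ weak-* in $L^\infty$, and the distance from $r_k$ to $\{a,b\}$ tends to zero in measure. A polynomial $\Phi(r_k)$ therefore has the same weak-* limit as its chord on $[a,b]$, namely

$$\frac{(b-1)\Phi(a)+(1-a)\Phi(b)}{b-a}.$$

In particular,

$$(r_k-1)^2\rightharpoonup s,\qquad r_k(r_k-1)\rightharpoonup s,\qquad r_k(r_k-1)^2\rightharpoonup s(s+ab).$$

Substituting the last limit in (3) gives $r_kv_k\rightharpoonup\bar v+sw=U$ and

$$\Delta(v_k)\to\Delta(\bar v)+\iint\frac{\rho|U-\bar v|^2}{s},\qquad \mathcal E(r_k\varrho,v_k)\to\mathcal E(\varrho,U)+\iint\frac{ab\,\varrho|U-\bar v|^2}{s}. \tag{13}$$

Take $(\varrho,U)=(\rho,u)$ with constant $a,b$, and let $\bar v\to v^\star$ in $L^2$. The weak topology is metrizable on bounded subsets of $L^2$. A diagonal sequence therefore imitates $(\rho,u)$ and attains both bounds in (2).

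### B.2 THE LOWER BOUNDS IN THEOREM 1

For either bound, pass to a subsequence realizing the lower limit, which we may assume finite. Since $a>0$, the fields $v_k$ are then bounded in $L^2$. Put $r_k=\widehat\rho_k/\rho$. We have $r_k\to1$ weak-* in $L^\infty$ and $r_kv_k\rightharpoonup u$ in $L^2$.

Let $d=u-v^\star$. Then $\iint\rho\,d\cdot v_k=0$ and $\iint\rho\,d\cdot u=\iint\rho|d|^2=\mathcal L^\star$. For every fixed $y\in L^2$, it follows that

$$\iint\rho\,(r_k-1)(v_k-y)\cdot d\to\mathcal L^\star. \tag{14}$$

On $[a,b]$, convexity gives the chord bounds

$$(r-1)^2\le s+(a+b-2)(r-1),\qquad \frac{(r-1)^2}{r}\le\frac{s}{ab}+\Big(1-\frac1{ab}\Big)(r-1).$$

The terms linear in $r_k-1$ vanish in the limit when integrated against $\rho|d|^2$. Apply Cauchy–Schwarz to (14), first with $y=v^\star$ and then with $y=u$ and weight $r_k$. This yields

$$(\mathcal L^\star)^2\le s\mathcal L^\star\liminf\Delta(v_k),\qquad (\mathcal L^\star)^2\le\frac{s\mathcal L^\star}{ab}\liminf\iint\widehat\rho_k|v_k-u|^2 .$$

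The weak limits also give

$$\iint\widehat\rho_k|v_k-u|^2=\mathcal E(\widehat\rho_k,v_k)-\mathcal E(\rho,u)+o(1).$$

This proves (2) when $\mathcal L^\star>0$. When $\mathcal L^\star=0$, both bounds follow from nonnegativity and the last identity. ∎

### B.3 PROOF OF COROLLARY 3

For (i), choose a transport whose energy is close to $W_2^2$. Apply Theorem 1 with $b$ fixed and $a\downarrow0$, so that $ab/s\to0$. The reverse inequality holds for all transports.

For (ii), take $a=1-(\log b)/b$ and $b\to\infty$. Then $s\to\infty$, so Theorem 1 supplies transports with $\Delta\to0$. At every time, $\int\rho(r-1)_+=\int\rho(1-r)_+\le1-a$. Consequently, for $1\le p<2$,

$$\int\rho|r-1|^p\,d\mu\le(1-a)^p+(1-a)(b-1)^{p-1}\to0 .$$

If $\Delta(v_k)\to0$ and $\widehat\rho_k\to\rho$ in $L^2$, then $\widehat\rho_kv_k\to\rho v^\star$ in $L^1$. The continuity equation passes to the limit, which proves the last claim. ∎

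## C PHASE AVERAGING AND THE ENDPOINT PROBLEMS

### C.1 THE AVERAGED FLUX

Let $\mathcal Q$ average functions and vector fields over the phase rotations. Equation (2) of Anonymous (2026) is the identity

$$\int_M\beta\,v\cdot\nabla\psi\,d\mu=0 \tag{15}$$

for a backbone field $v$ and smooth invariant $\beta,\psi$. We recall the reason. Averaging $h$ leaves the integral unchanged. For invariant $h$, the field $J\nabla h$ is tangent to the phase orbits wherever all $I_i>0$. It is thus fixed by $P_H$ and orthogonal to $\nabla\psi$.

By approximation, (15) holds for continuous invariant $\beta$. The gradient teacher of an invariant path has an invariant potential, by uniqueness for the weighted Poisson equation. Thus (15) gives $v^\star=0$ in subsection 3.2.

Let $(\widehat\rho,v)$ be a backbone transport from $\rho_0$ to $\rho_1$. For a continuous invariant function $\beta(t,x)$, put

$$\varrho=\mathcal Q\widehat\rho,\qquad m=\mathcal Q\big((\widehat\rho-\beta)v\big). \tag{16}$$

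For every smooth $\psi$, we have $\int\mathcal Q(\beta v)\cdot\nabla\psi=\int\beta v\cdot\nabla\mathcal Q\psi=0$. Hence $\partial_t\varrho+\operatorname{div}m=0$ weakly, and $\varrho$ joins $\rho_0$ to $\rho_1$.

### C.2 PROOF OF THE DISTANCE AT FINITE CONTRAST

Put $\lambda=(K-1)/(K+1)$. In (16), let $\beta$ be the harmonic mean of the minimum and maximum of $\widehat\rho_t$ on each orbit. The contrast bound gives $|\widehat\rho-\beta|\le\lambda\widehat\rho$. Cauchy–Schwarz on the orbit then yields

$$|m|^2\le\lambda^2\varrho\,\mathcal Q(\widehat\rho|v|^2).$$

The smooth gradient field generating $\varrho$ is the $L^2(\varrho)$ projection of $m/\varrho$ onto gradients, so its energy is no larger. Therefore

$$W_2^2\le\iint|m|^2/\varrho\le\lambda^2\mathcal E(\widehat\rho,v).$$

Conversely, choose a transport $(\varrho,U)$ with energy close to $W_2^2$. Averaging $(\varrho,\varrho U)$ preserves the endpoints and, by convexity, does not increase the energy. We may thus take $\varrho$ invariant. Apply Proposition 2 with $\bar v=0$, $a=1-\lambda$, and $b=1+\lambda$. The resulting transports have orbit contrast at most $b/a=K$. By (13), their energies tend to $\mathcal E(\varrho,U)/\lambda^2$. ∎

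### C.3 PROOF OF THE LEAST-RISK FORMULA

In terms of the flux $m=\varrho U$, the functional in (4) is

$$\mathcal F_C(\varrho,m)=\iint\frac{\rho|m|^2}{\varrho(C\rho-\varrho)}.$$

Its denominator is concave in $\varrho$. Thus $\mathcal F_C$ is jointly convex on $0\le\varrho\le C\rho$, with the convention $0/0=0$.

**The formula.** Given an admissible $(\varrho,U)$, apply Proposition 2 with $\bar v=0$, $a=0$, and $b=C\rho/\varrho$. Equation (13) gives $\Delta^\star(C)\le\mathcal F_C(\varrho,\varrho U)$.

Conversely, let $(\widehat\rho,v)$ be a backbone transport from $\rho_0$ to $\rho_1$ with $\widehat\rho\le C\rho$. Take $\beta=\varrho$ in (16), so that $m$ is smooth. Since $\rho$ is invariant, $\mathcal Q\big((\widehat\rho-\varrho)^2\big)\le\varrho(C\rho-\varrho)$. Therefore

$$|m|^2\le\varrho(C\rho-\varrho)\,\mathcal Q(|v|^2),\qquad \mathcal F_C(\varrho,m)\le\iint\rho|v|^2=\Delta(v).$$

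Mix $(\varrho,m)$ with $(\rho,\rho u)$, giving the latter weight $\epsilon$. The mixture satisfies the strict density bound and has cost at most $(1-\epsilon)\Delta(v)+\epsilon\mathcal L^\star/(C-1)$. Letting $\epsilon\downarrow0$ proves (4).

**The bounds.** The competitor $(\rho,u)$ gives the upper bound in (5). The inequality $\rho/(C\rho-\varrho)\ge1/C$ gives the $W_2$ bound. Since $\int\varrho^2/\rho\,d\mu\ge1$, Cauchy–Schwarz gives

$$W_1^2\le\Big(\iint|m|\Big)^2\le\mathcal F_C(\varrho,m)\iint\frac{\varrho(C\rho-\varrho)}{\rho}\le(C-1)\mathcal F_C(\varrho,m).$$

**The limits.** A fixed transport is admissible for large $C$, and $C\mathcal F_C$ tends to its kinetic energy. Together with (5), this proves the second limit in (6).

For the first limit, fix a smooth time-independent field $m$ with $\operatorname{div}m=\rho_0-\rho_1$. Let $(\widetilde\rho,V)$ be any transport from $\rho_0$ to $\rho_1$. For $C$ near one, the pair

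$$\varrho^C=C\rho-(C-1)\widetilde\rho,\qquad m^C=Cm-(C-1)\widetilde\rho V$$

is admissible in (4). As $C\downarrow1$,

$$(C-1)\mathcal F_C(\varrho^C,m^C)=\iint\frac{\rho|m^C|^2}{\varrho^C\widetilde\rho}\longrightarrow\iint\frac{|m|^2}{\widetilde\rho}.$$

Let $\rho^\circ$ be the probability density proportional to $(|m|^2+\epsilon^2)^{1/2}$. Choose $\widetilde\rho_t=(1-\zeta(t))\rho_t+\zeta(t)\rho^\circ$ with $\zeta\in C_c^\infty((0,1);[0,1])$, and let $V$ be the gradient field generating it. Let $\zeta\to1$ pointwise and then $\epsilon\downarrow0$. Dominated convergence gives

$$\limsup_{C\downarrow1}(C-1)\Delta^\star(C)\le\Big(\int_M|m|\,d\mu\Big)^2 .$$

It remains to minimize over smooth $m$ with the given divergence. By Hahn–Banach, the infimum of $\int|m|$ equals the supremum of $\int m\cdot X$ over fields $|X|\le1$ that annihilate all smooth divergence-free fields. These $X$ are exactly the gradients of 1-Lipschitz functions. Kantorovich duality identifies the supremum with $W_1$, which completes the proof of (6). ∎
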